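# The randomized Gauss–Seidel method and its extension follow gradient descent from a random starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected errors of the randomized Gauss–Seidel method and its extension are known along every singular vector. We determine what a single run does. For every matrix $A$, the method follows one gradient descent trajectory, which starts from $x_0+\eta$ instead of $x_0$. For a standard normal initial error, the random shift $\eta$ has covariance exactly $I-A^TA/\|A\|_F^2$, so it is about as large as the initial error itself. In delocalized directions it is nearly Gaussian and nearly independent of the data. The relative mean square distance between the two trajectories is at most an absolute constant times (digits gained)$^2$/(sweeps), whenever this ratio is small. In that range the singular values determine the actual convergence curve, the expected error accounts for only half of it, and the method has twice the mean square error of the randomized Kaczmarz method. We also determine the trajectory and the convergence curve of the extended method.

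## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider the linear least squares problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|^2,$$
whose minimum norm solution is $x_\star=A^\dagger b$. When $A$ is too large to factorize, it is natural to use an iteration that reads one column or one row per step.

Leventhal and Lewis [11] proved a linear convergence bound for the randomized Gauss–Seidel (RGS) method, parallel to that of Strohmer and Vershynin [16] for the randomized Kaczmarz (RK) method. Ma, Needell and Ramdas [12] observed that the RGS iterates miss $x_\star$ when the columns are dependent, and introduced the randomized extended Gauss–Seidel (REGS) method. Du [5] later sharpened its bound.

Following work of Jiao, Jin and Lu [10] and Steinerberger [15] on the RK method, Zhang and Li [18] asked what determines the actual rates and directions of convergence of the RGS and REGS methods. They computed the expected error along each singular vector. The expected RGS iterate is a gradient descent iterate, as is the expected RK iterate (see also [8]), and from this viewpoint the two methods are equivalent.

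An expectation, however, need not describe a run. Exact second moments can be expressed through an operator on matrices [1], but not through the singular values. Last-iterate bounds [3] and concentration inequalities for matrix products [9] are one-sided, and explicit limiting curves such as those of [14] assume random data. We know of no result that identifies the trajectory of the RGS or REGS method for a general matrix.

In this paper we construct a random vector $\eta$, essentially fixed after a few sweeps, for which
$$x_k-x_\infty\approx\sum_{\ell=1}^r(1-\lambda_\ell)^k\langle x_0+\eta-x_\star,v_\ell\rangle v_\ell,\qquad \lambda_\ell=\frac{\sigma_\ell^2}{\|A\|_F^2}.\tag{1}$$
Here $r$ is the rank, $\sigma_\ell$ and $v_\ell$ are the singular values and right singular vectors, and $x_\infty=\lim x_k$. So the formula of [18] holds without the expectation, provided $x_0$ is replaced by $x_0+\eta$. The same shift works for the REGS method.

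For a standard normal initial error, we find the covariance of $\eta$ and prove a central limit theorem for it. We also show that the mean square error is $(1+o(1))\sum_{\ell\le r}c_\ell(1-\lambda_\ell)^{2k}$, with the following coefficients.

| Method | RK | RGS | REGS |
|---|---|---|---|
| $c_\ell$ | $1$ | $2$ | $(1+k\lambda_\ell)^2+(k\lambda_\ell)^2(1-\lambda_\ell)$ |

Formula (1) and the table need no randomness, incoherence or spectral gap in $A$. They describe the regime where convergence is slow. For unit columns, (1) is accurate whenever the number of sweeps is much larger than $\log^2r$ and much smaller than $\sigma_r^{-4}$. For comparison, the slowest component gains a digit in about $\sigma_r^{-2}$ sweeps.

Section 2 contains notation and three lemmas. Sections 3 and 4 treat the RGS and REGS methods. Section 5 gives two exactly solvable examples.

## 2. Notations and preliminaries

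We write $A^{(i)}$ and $A_{(j)}$ for the rows and columns of $A$, $e_{(j)}$ for the coordinate vectors, and $\preceq$ for the semidefinite order. The letter $C$ denotes an absolute constant that may change from line to line, and constants in $O(\cdot)$ are absolute.

We assume $r\ge2$, and delete zero rows and columns, which are never selected. Scaling $A$ and $b$ together does not change the iterates, so **we normalize $\|A\|_F=1$**. Let $A=\sum_{\ell\le r}\sigma_\ell u_\ell v_\ell^T$ with $\sigma_1\ge\dots\ge\sigma_r>0$, and put
$$\lambda_\ell=\sigma_\ell^2,\quad q_\ell=1-\lambda_\ell,\quad B=I-A^TA,\quad \Pi=A^\dagger A,$$
$$p_j=\|A_{(j)}\|^2,\quad a_j=A_{(j)}/\sqrt{p_j},\quad N=1/\min_jp_j .$$
We call $N$ steps a *sweep*. If the columns have equal norms, then $N=n$. Our results are stated in terms of
$$S_k=\sum_{\ell\le r}q_\ell^{2k},\qquad L_k=4+\log\frac r{S_k},\qquad \delta_k=\frac{NL_k^2}{k}.$$
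Thus $L_k$ measures the digits gained by $k$ steps of gradient descent.

Regard $M=AA^T=\sum_jp_ja_ja_j^T$, $Q=I-M$ and $P_j=I-a_ja_j^T$ as operators on the column space of $A$, where $M$ is invertible. The second moment operator (cf. [1]) is
$$\mathcal T(X)=\sum_jp_jP_jXP_j=QXQ-MXM+\sum_jp_j(a_j^TXa_j)a_ja_j^T.\tag{2}$$
It preserves $\preceq$ and is self-adjoint for the trace inner product. Put
$$T_k=\mathcal T^k(I),\qquad\beta_j(k)=a_j^TT_ka_j,\qquad\tau_k=\sum_j\beta_j(k).$$
Since $\mathcal T(I)=I-M\preceq q_rI$, we have $T_k\to0$ and
$$\mathcal T^k(M)=T_k-T_{k+1},\qquad\sum_{k\ge0}\mathcal T^k(M)=I.\tag{3}$$
In particular $\beta_j(k)$ decreases from $1$ to $0$. A prime marks the same object built from $A^T$, as in $N'$, $\mathcal T'$, $\beta_i'$ and $\delta_k'$.

**Lemma 1.** *We have $2\sum_{k\ge0}T_k\preceq M^{-1}+NI$ and $\sum_{k\ge0}\beta_j(k)\le N$. Moreover, for $k\ge1$,*
$$Q^{2k}\preceq T_k\preceq Q^{2k}+\frac{CN}kI.\tag{4}$$

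*Proof.* From $p_ja_ja_j^T\preceq M$ we get $a_j^TM^{-1}a_j\le N$. By (2), the matrix $G=M^{-1}+NI$, a form of Nesterov's potential [13], satisfies $\mathcal T(G)\preceq G-2I$. Applying $\mathcal T^k$ and summing gives the first claim. The second follows from $a_j^TGa_j\le2N$. By monotonicity, $\beta_j(t)\le N/(t+1)$.

For $X\succeq0$, Jensen's inequality gives $\mathcal T(X)\succeq QXQ$, and hence the lower bound in (4). For the upper bound, drop $-MXM$ in (2) and iterate. For a unit vector $u$,
$$u^T(T_k-Q^{2k})u\le\sum_{t=0}^{k-1}\sum_j\beta_j(t)\,(A^TQ^{k-1-t}u)_j^2 .$$
The terms with $t+1>k/2$ contribute at most $(2N/k)\sum_{s\ge0}u^TMQ^{2s}u\le2N/k$.

In the other terms $k-1-t\ge k/2$. Since $Q^h=\sum_{s\ge h}MQ^s$,
$$|(A^TQ^{k-1-t}u)_j|\le f_j:=\sum_{s\ge k/2}|(A^TMQ^su)_j| .$$
Also $\|f\|\le\sum_{s\ge k/2}\max_{\lambda\ge0}\lambda^{3/2}e^{-s\lambda}\le Ck^{-1/2}$. So these terms contribute at most $N\|f\|^2\le CN/k$. ∎

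The error in (4) is absolute, whereas $S_k$ may be exponentially small. The next two lemmas make it relative.

For a nonnegative vector $\alpha$ with at least $r$ entries, let $\alpha^\downarrow$ be its decreasing rearrangement. Write $\alpha\prec\hat\alpha$ if $\sum_{\ell\le a}\alpha_\ell^\downarrow\le\sum_{\ell\le a}\hat\alpha_\ell^\downarrow$ for all $a\le r$. By summation by parts, these inequalities survive multiplication of the terms by a nonnegative decreasing sequence. Products and powers of vectors are entrywise.

Let $\mu(X)$ list the eigenvalues of $X\succeq0$ in decreasing order. We use Ky Fan's principle: if $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le a$, then $\operatorname{tr}(XY)$ is at most the sum of the $a$ largest eigenvalues of $X$.

**Lemma 2.** *If $s=k_1+\dots+k_h$, then $\mu(T_s)\prec\mu(T_{k_1})\cdots\mu(T_{k_h})$.*

*Proof.* By induction it suffices to show $\mu(\mathcal T^t(X))\prec\mu(T_t)\mu(X)$ for $X\succeq0$. Write $X=\sum_{c\le r}(\mu_c(X)-\mu_{c+1}(X))X_c$, where $X_c$ is an orthogonal projection of rank $c$ and $\mu_{r+1}=0$. If $Y$ is an orthogonal projection of rank $a$, positivity and self-adjointness give
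$$\operatorname{tr}(Y\mathcal T^t(X_c))\le\min\{\operatorname{tr}(YT_t),\operatorname{tr}(T_tX_c)\}\le\sum_{\ell\le\min(a,c)}\mu_\ell(T_t).$$
Summing over $c$ gives $\operatorname{tr}(Y\mathcal T^t(X))\le\sum_{\ell\le a}\mu_\ell(T_t)\mu_\ell(X)$. Now maximize over $Y$. ∎

This is a matrix analogue of bounding the number of walks in a graph by a sum of degree powers [7].

Now fix $k$ with $\delta_k\le1$, and set
$$L=L_k,\qquad K=\lfloor k/L\rfloor,\qquad\gamma_\ell=\max\{q_\ell^2,e^{-L/k}\}\quad(\ell\le r).$$
Then $k/(2L)\le K\le k/4$, $\gamma_\ell^{-K}\le e$ and $\sum_\ell\gamma_\ell^k\le2S_k$. Moreover,
$$(1+s\lambda_\ell)^pe^{-2s\lambda_\ell}\le CL^p\gamma_\ell^s\qquad(0\le s\le k,\ 0\le p\le4).\tag{5}$$
Indeed, if $\lambda_\ell\le L/k$, then $1+s\lambda_\ell\le2L$ and $e^{-2s\lambda_\ell}\le q_\ell^{2s}e^{2k\lambda_\ell^2}\le e^2\gamma_\ell^s$. Otherwise $e^{-2s\lambda_\ell}\le e^{-s\lambda_\ell}\gamma_\ell^s$.

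**Lemma 3.** *If $\delta_k\le1$, then*
$$0\le\operatorname{tr}T_k-S_k\le C\delta_kS_k,\qquad\tau_k\le C\delta_kS_k,\qquad N\sum_{\ell\le r}\lambda_\ell q_\ell^{2k}\le C\delta_kS_k.\tag{6}$$
*For $K\le s\le k$, the vector $\beta(s)=(\beta_j(s))_j$ satisfies $\beta(s)\prec C(N/K)\gamma^s$.*

*Proof.* For $K\le s\le k$, write $s=k_1+\dots+k_h$ with $K\le k_c<2K$, so that $h\le2L$. By (4) and Lemma 2, $\mu(T_s)\prec\prod_c(q^{2k_c}+\epsilon)$ with $\epsilon=CN/K$. Expanding the product and using $\gamma_\ell^{-k_c}\le e^2$ and $h\epsilon\le C\delta_k$, we get
$$\prod_c(q_\ell^{2k_c}+\epsilon)\le q_\ell^{2s}+\gamma_\ell^s\big[(1+e^2\epsilon)^h-1\big]\le q_\ell^{2s}+C\delta_k\gamma_\ell^s.$$
With $s=k$ and the lower bound in (4), this gives the first estimate in (6). It also gives $\mu(T_s)\prec C\gamma^s$, which remains true for $s<K$ because $T_s\preceq I$.

Let $J$ be a set of columns and put $Y=\sum_{t=0}^{K-1}\mathcal T^t(\sum_{j\in J}a_ja_j^T)$. Then $Y\preceq NI$ by (3), and $\operatorname{tr}Y\le N|J|$ by Lemma 1. Since $\beta_j$ decreases,
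$$K\sum_{j\in J}\beta_j(s)\le\operatorname{tr}(YT_{s-K})\le N\sum_{\ell\le\min(|J|,r)}\mu_\ell(T_{s-K}).$$
This proves the last claim, and taking all columns gives the bound on $\tau_k$. The third estimate in (6) follows from (5) with $p=1$. ∎

## 3. Convergence directions of the RGS method

We recall the method and the two known results that we refine.

**Algorithm 1** (RGS). Given $x_0$, for $k=1,2,\dots$ choose $j=j_k$ independently with probability $p_j$ and set
$$x_k=x_{k-1}-\frac{A_{(j)}^T(Ax_{k-1}-b)}{\|A_{(j)}\|^2}\,e_{(j)}.$$

**Theorem 1** ([11, 18]). *We have $\mathbb E\|Ax_k-Ax_\star\|^2\le q_r^k\|Ax_0-Ax_\star\|^2$ and, for $\ell\le r$, $\mathbb E\langle x_k-x_\star,v_\ell\rangle=q_\ell^k\langle x_0-x_\star,v_\ell\rangle$.*

Let $\hat x$ be any least squares solution, and put $d_k=x_k-\hat x$ and $y_k=Ad_k$. With $j=j_k$,
$$d_k=d_{k-1}-p_j^{-1/2}(a_j^Ty_{k-1})e_{(j)},\qquad y_k=P_jy_{k-1}.\tag{7}$$
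The conditional mean of $d_k$ given the past is $Bd_{k-1}$. So $\xi_k=d_k-Bd_{k-1}$ is a martingale difference. Define
$$\eta=\sum_{t\ge1}\xi_t,\qquad\tilde x_0=x_0+\eta,\qquad\tilde x_k=\tilde x_{k-1}-A^T(A\tilde x_{k-1}-b).$$

We call the start *isotropic* if $d_0$ is random, independent of the indices, and $\mathbb E\,d_0d_0^T=I$. We call it *Gaussian* if also $d_0\sim\mathcal N(0,I)$. The experiments of [18] have a Gaussian start: $x_0=0$, $\hat x$ is standard normal, and $A^T(b-A\hat x)=0$.

**Theorem 2.** *For all fixed $b$ and $x_0$, the series for $\eta$ converges almost surely and in mean square, with $\mathbb E\eta=0$ and $\mathbb E\|\eta\|^2\le N\|Ad_0\|^2$. Almost surely, $x_k$ and $\tilde x_k$ both converge to $x_\infty=x_\star+(I-\Pi)(x_0+\eta)$. For $k\ge1$,*
$$\mathbb E\|x_k-\tilde x_k\|^2\le\frac N{2k}\big(\|\Pi d_0\|^2+N\|Ad_0\|^2\big).\tag{8}$$
*For an isotropic start,*
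$$\mathbb E\,\eta\eta^T=I-A^TA,\qquad\mathbb E\langle x_k-\tilde x_k,v_\ell\rangle^2\le N/k.\tag{9}$$

*Proof.* By (7),
$$\mathbb E\|\xi_t\|^2\le\mathbb E\|d_t-d_{t-1}\|^2\le N\big(\mathbb E\|y_{t-1}\|^2-\mathbb E\|y_t\|^2\big).$$
This proves the claims on $\eta$. The norm $\|y_k\|$ decreases, and it tends to $0$ by Theorem 1. Also $(I-\Pi)d_k=(I-\Pi)(d_0+\sum_{t\le k}\xi_t)$. Hence $x_k\to x_\infty$, which is also the limit of $\tilde x_k$.

Since $d_k=B^kd_0+\sum_{t\le k}B^{k-t}\xi_t$,
$$x_k-\tilde x_k=\sum_{t\le k}(B^{k-t}-B^k)\xi_t-\sum_{t>k}B^k\xi_t.\tag{10}$$
For $q\in[0,1]$ and $t\le k$, the weighted arithmetic–geometric mean inequality gives $0\le q^{k-t}-q^k\le t/k$. By orthogonality and summation by parts,
$$\mathbb E\|x_k-\tilde x_k\|^2\le\sum_t\min(1,t/k)\,\mathbb E\|\xi_t\|^2\le\frac Nk\sum_{t=0}^{k-1}y_0^TT_ty_0 .$$
Lemma 1 now gives (8).

For an isotropic start, $\mathbb E\,y_ty_t^T=\mathcal T^t(M)$. By (7) and (3),
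$$\mathbb E\,\xi_t\xi_t^T=\operatorname{diag}(\nu_j(t))-A^T\mathcal T^{t-1}(M)A,\qquad\nu_j(t)=\beta_j(t-1)-\beta_j(t).\tag{11}$$
Summing over $t$ gives $I-A^TA$. For any unit vector $v$, (11) and Lemma 1 also give
$$\sum_t\min(1,t/k)\,\mathbb E\langle\xi_t,v\rangle^2\le\frac1k\sum_jv_j^2\sum_{t=0}^{k-1}\beta_j(t)\le\frac Nk.\tag{12}$$
Together with (10), this completes (9). ∎

**Remark 1.** By (11), the covariance of $\sum_{t>k}\xi_t$ is at most $\frac N{k+1}I$. So the shift is created in the first few sweeps, however ill-conditioned $A$ is.

We now come to the main result. Note that $\tilde x_k-x_\infty$ is exactly the right side of (1).

**Theorem 3.** *For an isotropic start and every $k$ with $\delta_k\le1$,*
$$\mathbb E\|x_k-\tilde x_k\|^2\le C\delta_kS_k,\tag{13}$$
$$\mathbb E\|x_k-x_\infty\|^2=(2+O(\delta_k))\,S_k.\tag{14}$$
*If the start is Gaussian, then for $0<\theta\le1$,*
$$\mathbb P\big(\|x_k-\tilde x_k\|>\theta\|\tilde x_k-x_\infty\|\big)\le C(\delta_k/\theta^2)^{1/3}.\tag{15}$$

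*Proof.* By (7),
$$\mathbb E\|d_t\|^2-\mathbb E\|d_{t-1}\|^2=-2\operatorname{tr}\mathcal T^{t-1}(M)+\sum_j\nu_j(t).$$
Both terms telescope. Since $\mathbb E\|d_0\|^2=\tau_0=n$ and $\operatorname{tr}T_0=r$, we obtain the exact identity
$$\mathbb E\|d_k\|^2=2(n-r+\operatorname{tr}T_k)-\tau_k.\tag{16}$$
In (10), use $(B^{k-t}-B^k)^2\preceq B^{2(k-t)}-B^{2k}$ to get
$$\mathbb E\|x_k-\tilde x_k\|^2\le\sum_{t\le k}\mathbb E\|B^{k-t}\xi_t\|^2-\sum_{t\ge1}\mathbb E\|B^k\xi_t\|^2+2\sum_{t>k}\mathbb E\|B^k\xi_t\|^2.$$
The first sum equals $\mathbb E\|d_k\|^2-\operatorname{tr}B^{2k}$. The second equals $\operatorname{tr}B^{2k+1}$ by (9), and the third is at most $\tau_k$ by (11). So (16) gives
$$\mathbb E\|x_k-\tilde x_k\|^2\le2(\operatorname{tr}T_k-S_k)+\sum_{\ell\le r}\lambda_\ell q_\ell^{2k}+\tau_k,$$
and (13) follows from Lemma 3.

Next put $\rho=\sum_{t>k}\mathbb E\|(I-\Pi)\xi_t\|^2\in[0,\tau_k]$. By (9), $\mathbb E\|(I-\Pi)d_k\|^2=2(n-r)-\rho$. Hence
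$$\mathbb E\|x_k-x_\infty\|^2=\mathbb E\|\Pi d_k\|^2+\rho=2\operatorname{tr}T_k-\tau_k+2\rho,$$
and Lemma 3 gives (14).

For (15), write $\eta=Yd_0$, where the matrix $Y$ depends only on the indices. Then $\tilde x_k-x_\infty=Rd_0$ with $R=\Pi B^k(I+Y)$, and
$$\|R\|_F^2\ge\sum_{\ell\le r}q_\ell^{2k}(1+v_\ell^TYv_\ell)^2 .$$
Theorem 2 with $d_0=v_\ell$ gives $\mathbb E\|Yv_\ell\|^2\le N\lambda_\ell$. By (6) and Markov's inequality, $\sum_\ell q_\ell^{2k}(v_\ell^TYv_\ell)^2\le S_k/4$ outside an event of probability $C\delta_k$. In that case $\|R\|_F^2\ge S_k/4$.

For fixed $R\ne0$ and $s>0$ we have $\mathbb Ee^{-s\|Rd_0\|^2}\le(1+2s\|R\|_F^2)^{-1/2}$. Markov's inequality then gives $\mathbb P(\|Rd_0\|^2\le c\|R\|_F^2)\le\sqrt{ec}$ for $c>0$. With (13), the probability in (15) is at most
$$C\delta_k+\sqrt{ec}+\frac{C\delta_k}{c\,\theta^2}.$$
Take $c=(\delta_k/\theta^2)^{2/3}$. ∎

**Remark 2.** By (15), the direction of $x_k-x_\infty$ is with high probability close to that in (1). The expected error $\Pi B^kd_0$ of Theorem 1 points elsewhere. Its mean square norm and its mean inner product with $x_k-x_\infty$ both equal $S_k$. So by (14), the angle between them in the mean square inner product is $45^\circ+O(\delta_k)$.

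**Remark 3.** Apply the RK method to $Ax=A\hat x$ with $x_0=0$ and isotropic $\hat x$. Its mean square distance to $x_\star$ is $\operatorname{tr}T_k'$. If $\delta_k'\le1$, this equals $(1+O(\delta_k'))S_k$ by Lemma 3 for $A^T$. Thus two methods with the same expected iterates have mean square errors in the ratio $2:1$, up to $O(\delta_k+\delta_k')$.

It remains to find the law of the shift. For a unit vector $w$, define
$$\varepsilon(w)=\|A\|_2\max_j\frac{|w_j|}{\|A_{(j)}\|}.$$
This quantity is scale invariant. For unit columns it is $\|A\|_2\|w\|_\infty$.

**Theorem 4.** *Let the start be Gaussian and $\varepsilon=\varepsilon(w)\le1/2$. Put $F(x)=\mathbb P(\langle\eta,w\rangle\le x\mid d_0)$, and let $\Phi$ be the standard normal distribution function. Then*
$$\mathbb E\int_{\mathbb R}(F-\Phi)^2\,dx\le C\varepsilon^2,\qquad\mathbb E\sup_x|F-\Phi|\le C\varepsilon\log(1/\varepsilon).\tag{17}$$

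*Proof. Step 1: a representation.* Put $\phi=\max_j|w_j|/\sqrt{p_j}$, so that $\varepsilon=\sigma_1\phi$ and $\phi\ge1$. Let $c_j=Aw-p_j^{-1/2}w_ja_j$. Then
$$\sum_jp_jc_j=0,\qquad\|c_j\|\le2\phi,\qquad\Gamma:=\sum_jp_jc_jc_j^T\preceq\phi^2M .$$
By (7), $\langle\xi_k,w\rangle=\langle c_{j_k},y_{k-1}\rangle$. With $H_k=A^TP_{j_1}\cdots P_{j_k}$, this gives
$$\langle\eta,w\rangle=\langle f,d_0\rangle,\qquad f=\sum_{k\ge1}H_{k-1}c_{j_k}.$$
The partial sums $f_k$ form a martingale independent of $d_0$, and $\|H_k\|_2\le\sigma_1$.

By (3), $W=\sum_{k\ge0}\mathcal T^k(\Gamma)\preceq\phi^2I$. Hence $\mathbb E ff^T=A^TWA\preceq\varepsilon^2I$. By (9),
$$s^2:=\mathbb E\|f\|^2=\operatorname{tr}(MW)=w^TBw\in[1-\varepsilon^2,1].$$
An independent copy $\hat f$ of $f$ therefore satisfies $\mathbb E\langle f,\hat f\rangle^2\le\varepsilon^2$.

*Step 2: concentration of $\|f\|^2$.* The Doob martingale of $\|f\|^2$ is $\|f_k\|^2+\operatorname{tr}(H_kWH_k^T)$. Write $H=H_{k-1}$, $j=j_k$ and $h_k=H_k^Tf_k$. The $k$th increment is
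$$2\langle h_{k-1},c_j\rangle+\|Hc_j\|^2+\big[(a_j^TWa_j)\|Ha_j\|^2-2\langle Ha_j,HWa_j\rangle\big].$$
For each of the three terms, we bound the sum over $k$ of its expected square.

The second term contributes at most $4\varepsilon^2\sum_k\mathbb E\|Hc_j\|^2\le4\varepsilon^2$.

The third is at most $3\sigma_1\|Wa_j\|\|Ha_j\|$ in absolute value. For fixed $j$, (3) gives $\sum_{k\ge0}\mathbb E\|H_ka_j\|^2=1$. So it contributes at most $9\sigma_1^2\operatorname{tr}(MW^2)\le9\varepsilon^2$.

For the first term, note that $h_k=P_j(h_{k-1}+\kappa_k)$ with $\kappa_k=H^THc_j$. The vectors $\kappa_k$ are martingale differences, and $\sum_k\mathbb E\|\kappa_k\|^2\le\sigma_1^2$. Using $(x+y)^2\ge x^2/2-y^2$,
$$\mathbb E\|h_k\|^2\le\mathbb E\|h_{k-1}\|^2+2\,\mathbb E\|\kappa_k\|^2-\tfrac12\,\mathbb E\,h_{k-1}^TMh_{k-1}.$$
As $h_0=0$, we get $\sum_k\mathbb E\,h_k^TMh_k\le4\sigma_1^2$. Since $\Gamma\preceq\phi^2M$, the first term contributes at most $16\varepsilon^2$. Minkowski's inequality now gives $\operatorname{Var}\|f\|^2\le81\varepsilon^2$.

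*Step 3: characteristic functions.* We use the two-copy argument for typical projections [17, 4, 2]. The variable $D=\|f-\hat f\|^2/2$ has mean $s^2$ and variance at most $C\varepsilon^2$. Let $\psi$ be the characteristic function of $F$. Integrating over $d_0$ first,
$$\mathbb E|\psi(\omega)|^2=\mathbb Ee^{-\omega^2D},\qquad\mathbb E\psi(\omega)=\mathbb Ee^{-\omega^2\|f\|^2/2}\ge e^{-\omega^2s^2/2}.$$
Hence $\mathbb E|\psi(\omega)-e^{-\omega^2s^2/2}|^2\le\mathbb Ee^{-\omega^2D}-e^{-\omega^2s^2}$.

For $a,x\ge0$, the first order Taylor remainder of $e^{-ax}$ at $x=1$ is at most
$$(x-1)^2a^2\int_0^1ue^{-au}\,du\le(x-1)^2\min(1,a^2).$$
Apply this with $a=\omega^2s^2$ and $x=D/s^2$. Since $1-\varepsilon^2\le s^2\le1$, we obtain
$$\mathbb E|\psi(\omega)-e^{-\omega^2/2}|^2\le C\varepsilon^2\min(1,\omega^4).$$
The first bound in (17) follows from Plancherel's identity
$$\int(F-\Phi)^2dx=\frac1{2\pi}\int\frac{|\psi(\omega)-e^{-\omega^2/2}|^2}{\omega^2}\,d\omega.$$
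The second follows by taking $\Omega=1/\varepsilon$ in Esseen's inequality [6, §XVI.3]:
$$\sup_x|F-\Phi|\le\frac1\pi\int_{-\Omega}^{\Omega}\frac{|\psi(\omega)-e^{-\omega^2/2}|}{|\omega|}\,d\omega+\frac C\Omega.\qquad∎$$

**Remark 4.** Consider a sequence of problems with Gaussian starts, $\varepsilon(v_\ell)\to0$, $k/N\to\infty$ and $k\lambda_\ell$ bounded. By (9) and (17), the pair
$$\big(\langle x_0-x_\star,v_\ell\rangle,\ q_\ell^{-k}\langle x_k-x_\star,v_\ell\rangle\big)$$
converges in law to $(g_1,g_1+g_2)$, where $g_1,g_2$ are independent standard normal variables. With probability tending to $1/4$, the error along $v_\ell$ therefore has the opposite sign to the one predicted by Theorem 1.

**Remark 5.** The case $r<n$, excluded for the RGS method in [18], is covered as well. For $x_0=0$ and a Gaussian start, $x_\infty-x_\star=(I-\Pi)\eta$ has covariance exactly $I-\Pi$. In null directions with small $\varepsilon(w)$, the law of $x_\infty$ given $b$ is close to that of $\hat x$ given $A\hat x$.

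## 4. Convergence directions of the REGS method

We use Du's form [5] of the method.

**Algorithm 2** (REGS). Given $x_0$ and $z_0$ in the row space of $A$, for $k=1,2,\dots$ compute $x_k$ by Algorithm 1. Then choose $i$ independently with probability $\|A^{(i)}\|^2$ and set
$$z_k=z_{k-1}-\frac{A^{(i)}(z_{k-1}-x_k)}{\|A^{(i)}\|^2}\,(A^{(i)})^T.$$

**Theorem 5** ([18]). *For $\ell\le r$,*
$$\mathbb E\langle z_k-x_\star,v_\ell\rangle=q_\ell^k\langle z_0-x_\star,v_\ell\rangle+k\lambda_\ell q_\ell^k\langle x_0-x_\star,v_\ell\rangle.$$

We show that a run obeys this formula once $x_0$ is shifted by $\eta$. No shift of $z_0$ is needed. Define
$$\tilde z_k=x_\star+B^k(z_0-x_\star)+kA^TAB^k(x_0+\eta-x_\star).$$

**Theorem 6.** *Let $x_0=z_0=0$, let the start be isotropic, and put $\Delta_k=\max(N,N')L_k^4/k$. If $\Delta_k\le1$, then*
$$\mathbb E\|z_k-\tilde z_k\|^2\le C\Delta_kS_k,\tag{18}$$
$$\mathbb E\|z_k-x_\star\|^2=\big(1+O(\sqrt{\Delta_k})\big)\sum_{\ell\le r}\big[(1+k\lambda_\ell)^2+(k\lambda_\ell)^2q_\ell\big]q_\ell^{2k}.\tag{19}$$

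*Proof.* By (9), the sum in (19) equals $\mathbb E\|\tilde z_k-x_\star\|^2$, and it is at least $S_k$. So it suffices to prove (18). Lemma 3 applies to both $A$ and $A^T$, with the same $L$, $K$ and $\gamma$.

Let $\bar z_h$ be the mean of $z_h$ given $d_0$ and all column indices. Then $\bar z_h=B\bar z_{h-1}+A^TAx_h$. Writing $\lambda,q,v$ for $\lambda_\ell,q_\ell,v_\ell$, we get
$$\langle\bar z_h-x_\star,v\rangle=(1+h\lambda)q^h\langle d_0,v\rangle+\sum_{t\le h}(h-t+1)\lambda q^{h-t}\langle\xi_t,v\rangle.\tag{20}$$
We estimate $\bar z_k-\tilde z_k$ and $z_k-\bar z_k$ separately. Both lie in the row space.

*Step 1: the column noise.* The coefficient of $\langle\xi_t,v\rangle$ in $\langle\bar z_k-\tilde z_k,v\rangle$ is
$$\psi_t=(k-t+1)\lambda q^{k-t}\mathbf 1_{t\le k}-k\lambda q^k.$$
The corresponding coefficient in (10) is $\omega_t=q^{k-t}\mathbf 1_{t\le k}-q^k$. We claim that
$$\psi_t^2\le CL^2\big(\omega_t^2+\min(1,t/k)\,\gamma_\ell^k\big).$$
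For $t>k$ this follows from (5). For $t\le k$, put $x=(k-t+1)\lambda$, so that $\psi_t=x\omega_t-(t-1)\lambda q^k$. The last term is handled by (5). If $x\le L$, then $x\omega_t\le L\omega_t$. If $x>L$, then
$$x\omega_t\le xe^{1-x}\min(1,t\lambda)\le2x^2e^{1-x}\,t/k\le Ce^{-L/2}\,t/k,$$
and $e^{-L}\le\gamma_\ell^k$. This proves the claim. Summing over $t$ and $\ell$ with (12) and (13) gives
$$\mathbb E\|\bar z_k-\tilde z_k\|^2\le CL^2\delta_kS_k\le C\Delta_kS_k .$$

*Step 2: the row noise as a convolution.* Let $\alpha$ be the unit row vector chosen at step $h$, written as a column. Then
$$z_h-\bar z_h=(I-\alpha\alpha^T)(z_{h-1}-\bar z_{h-1})-(\alpha\alpha^T-A^TA)(\bar z_{h-1}-x_h).$$
Given $d_0$ and the column indices, $z_{h-1}-\bar z_{h-1}$ is centered and independent of $\alpha$. So the cross terms vanish, and the conditional covariances satisfy
$$\Sigma_h\preceq\mathcal T'(\Sigma_{h-1})+\sum_i\big(A^{(i)}(\bar z_{h-1}-x_h)\big)^2a_i'a_i'^T.$$
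By (20),
$$A(\bar z_{h-1}-x_h)=X_h^0d_0+\sum_{t\le h}X_{h-t}^1\xi_t,\qquad X_s^c=\sum_{\ell\le r}\sigma_\ell\chi_s^c(\lambda_\ell)u_\ell v_\ell^T,$$
where $\chi_s^0=s\lambda q^{s-1}$ and $\chi_s^1=\chi_s^0-q^s$.

Put $\Theta_{ij}(s)=(X_s^0)_{ij}^2+(X_s^1)_{ij}^2$ and $\nu_j(0)=1$. Iterating the covariance bound, taking traces and using (11), we obtain
$$\mathbb E\|z_k-\bar z_k\|^2\le\sum_{\substack{t,s,t'\ge0\\t+s+t'=k}}\ \sum_{i,j}\beta_i'(t')\,\Theta_{ij}(s)\,\nu_j(t).\tag{21}$$
We have $|\chi_s^c|+\lambda^{-1}|\chi_{s+1}^c-\chi_s^c|\le C(1+s\lambda)e^{-s\lambda}$. Hence
$$\sum_{s\ge s_0}\big[\lambda(\chi_s^c)^2+\lambda^{-1}(\chi_{s+1}^c-\chi_s^c)^2\big]\le C(1+s_0\lambda)^2e^{-2s_0\lambda}.\tag{22}$$

Split (21) into blocks $(g,g')$ given by $gK<t\le(g+1)K$ and $g'K\le t'<(g'+1)K$, placing $t=0$ in $g=0$. Only $0\le g,g'\le2L$ occur. In block $(g,g')$ we have $s\ge s_0:=\max\{0,k-(g+g'+2)K\}$.

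*Step 3: the blocks other than $(0,0)$.* Block $(g,g')$ contributes at most
$$2\,\beta'(g'K)^T\,\bar\Theta\,\beta(gK),\qquad\bar\Theta=\sum_{s\ge s_0}\Theta(s).$$
The row sums of $\bar\Theta$ form the diagonal of $\sum_\ell\kappa_\ell u_\ell u_\ell^T$, and its column sums form the diagonal of $\sum_\ell\kappa_\ell v_\ell v_\ell^T$. Here, by (22) and (5),
$$\kappa_\ell=\sum_c\sum_{s\ge s_0}\lambda_\ell\chi_s^c(\lambda_\ell)^2\le CL^2\gamma_\ell^{s_0}.$$
By Ky Fan's principle, the entries of any $a\times a'$ submatrix of $\bar\Theta$ sum to at most $CL^2\sum_{\ell\le\min(a,a',r)}(\gamma_\ell^\downarrow)^{s_0}$. Decompose both vectors into indicators of their level sets, as in Lemma 2. The contribution is then at most
$$CL^2\sum_{\ell\le r}\beta'(g'K)_\ell^\downarrow\,\beta(gK)_\ell^\downarrow\,(\gamma_\ell^\downarrow)^{s_0}.$$
Put $\pi_0=1$ and $\pi_g=\max(N,N')/K$ for $g\ge1$. By Lemma 3, $\beta(gK)\prec C\pi_g\gamma^{gK}$, and likewise for $\beta'$. Since $s_0+(g+g')K\ge k-2K$, the block contributes at most $CL^2\pi_g\pi_{g'}S_k$. As $\sum_{1\le g\le2L}\pi_g\le4\Delta_k/L^2$, these blocks together contribute at most $C\Delta_kS_k$.

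*Step 4: the block $(0,0)$.* Here $s_0=k-2K\ge k/2$. Since $\sum_{t'}\beta_i'(t')\le N'$ and $\sum_t\nu_j(t)\le2$, the block contributes at most $2N'\sum_{i,j}\sup_{s\ge s_0}\Theta_{ij}(s)$. For any sequence $f_s\to0$,
$$\sup_{s\ge s_0}f_s^2\le\sum_{s\ge s_0}|f_s^2-f_{s+1}^2|\le\sum_{s\ge s_0}\big[K^{-1}f_s^2+K(f_{s+1}-f_s)^2\big].$$
Apply this to each entry of $X_s^0$ and $X_s^1$. By (22) and (5), the contribution is at most
$$CN'\sum_\ell(K^{-1}+K\lambda_\ell^2)(1+s_0\lambda_\ell)^2e^{-2s_0\lambda_\ell}\le\frac{CN'L^3}kS_k\le C\Delta_kS_k .$$
Steps 1, 3 and 4 together give (18). ∎

**Remark 6.** The row steps remove the null space part of $\eta$, which is why the REGS method converges to $x_\star$. They carry the rest of $\eta$ into $z_k$ through the factor $k\lambda_\ell$. In directions with $k\lambda_\ell$ large and $\lambda_\ell$ small, the shift again supplies about half of the corresponding term in (19).

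## 5. Examples

The following two examples can be computed in closed form. Both have a Gaussian start $d_0=g$.

**Example 1.** Let $A^TA=\frac12\begin{pmatrix}1&c\\c&1\end{pmatrix}$ with $0<c<1$. Put $\lambda=(1-c)/2$ and $q=1-\lambda$. After one step, the error is $g_1(1,-c)^T$ or $g_2(-c,1)^T$. Each later change of index multiplies its norm by $c$, and a repeated index does nothing. Hence
$$\mathbb E\|x_k-x_\star\|^2=2(q^2+\lambda^2)^k,\qquad S_k=q^{2k}+\lambda^{2k}.$$
For $k\ge1/\lambda$ we have $\delta_k\le Ck\lambda^2$, while the binomial theorem gives
$$\mathbb E\|x_k-x_\star\|^2-2S_k\ge k\lambda^2S_k .$$
So the error term in (14) has the right order. The ratio $\mathbb E\|x_k-x_\star\|^2/S_k$ tends to infinity with $k\lambda^2$, so the restriction on $\delta_k$ cannot be removed.

**Example 2.** Let $A=[I_r,I_r]/\sqrt{2r}$ and $w=(\mathbf 1^T,-\mathbf 1^T)^T/\sqrt{2r}$, so that $\varepsilon(w)=r^{-1/2}$. Of coordinates $i$ and $r+i$, the one selected first changes by $-(g_i+g_{r+i})$, and neither changes again. Thus
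$$\langle\eta,w\rangle=\frac1{\sqrt{2r}}\sum_{i\le r}\pm(g_i+g_{r+i})$$
with independent fair signs. In the notation of Theorem 4,
$$\mathbb E|\psi(\omega)-e^{-\omega^2/2}|^2=e^{-\omega^2}\big(\cosh^r(\omega^2/r)-1\big)\ge\frac{\omega^4e^{-\omega^2}}{2r}.$$
By Plancherel's identity, the first bound in (17) is optimal up to the constant. For $w=(e_{(1)}-e_{(r+1)})/\sqrt2$ we have $\varepsilon(w)=1$, and the conditional law has only two atoms for every $r$. So the Gaussian law requires delocalization, although Theorems 2, 3 and 6 do not.

## References

1. A. Agaskar, C. Wang, Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, IEEE GlobalSIP, 2014.
2. S. G. Bobkov, G. P. Chistyakov, F. Götze, Berry–Esseen bounds for typical weighted sums, Electron. J. Probab. 23 (2018).
3. M. Dereziński, X. Dong, Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size, arXiv:2604.09909.
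4. P. Diaconis, D. Freedman, Asymptotics of graphical projection pursuit, Ann. Statist. 12 (1984) 793–815.
5. K. Du, Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms, Numer. Linear Algebra Appl. 26 (2019) e2233.
6. W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.
7. M. A. Fiol, E. Garriga, Number of walks and degree powers in a graph, Discrete Math. 309 (2009).
8. R. M. Gower, P. Richtárik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015) 1660–1690.
9. D. Huang, J. Niles-Weed, J. A. Tropp, R. Ward, Matrix concentration for products, Found. Comput. Math. 22 (2022).
10. Y. Jiao, B. Jin, X. Lu, Preasymptotic convergence of randomized Kaczmarz method, Inverse Problems 33 (2017) 125012.
11. D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35 (2010) 641–654.
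12. A. Ma, D. Needell, A. Ramdas, Convergence properties of the randomized extended Gauss–Seidel and Kaczmarz methods, SIAM J. Matrix Anal. Appl. 36 (2015) 1590–1604.
13. Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim. 22 (2012) 341–362.
14. C. Paquette, K. Lee, F. Pedregosa, E. Paquette, SGD in the large: average-case analysis, asymptotics, and stepsize criticality, COLT, 2021.
15. S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, SIAM J. Matrix Anal. Appl. 42 (2021).
16. T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.
17. V. N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, Soviet Math. Dokl. 19 (1978).
18. Y. Zhang, H. Li, Convergence directions of the randomized Gauss–Seidel method and its extension, arXiv:2105.10615.
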